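# A Short Proof of the Instance-Optimal Rate for Private Bounded Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

A database holds $n$ integers between $0$ and $U$, and we wish to release their sum under $(\varepsilon,\delta)$-differential privacy with error proportional to the largest entry. A recent manuscript determined the best possible ratio up to constants. With failure probability $\beta$, it is $\min\{A_{U,\beta},B_{\varepsilon,\delta}\}/\varepsilon$, where $A_{U,\beta}=1+\log(L_U/\beta)$, $B_{\varepsilon,\delta}=1+\log(1+(e^\varepsilon-1)/\delta)$ and $L_U=1+\lceil\log_2U\rceil$. Its upper bound rests on a private interior-point algorithm, and its lower bound on two packings.

We prove the same theorem with four short lemmas. The mechanism adds noise to the total of each dyadic range, shrinks the results toward zero, and adds them up. It never selects a clipping threshold. The lower bound takes one packing. The resulting constants are $1/25$ and $16$, the approximate-private branch meets its error bound on every execution, and both branches use $O(n\log n+L_U)$ exact-real operations.

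**Contents.** 1 Introduction · 2 Preliminaries · 3 Overview · 4 Proof of the Main Theorem

## 1 Introduction

The Laplace mechanism releases a sum of numbers from $\{0,\dots,U\}$ with error about $U/\varepsilon$ [DMNS06]. This is wasteful when the data are much smaller than $U$. The usual remedy is to choose a cap privately, clip the data, and scale the noise to the cap. The manuscript [Anon26] follows this plan to find the optimal error under approximate privacy, and its hardest step is choosing the cap. We show that this step can be omitted.

We use the criterion of [Anon26]. Two databases in $\{0,\dots,U\}^n$ are adjacent if one arises from the other by replacing a single entry. For $D=(x_1,\dots,x_n)$ and a real-valued mechanism $M$, write

$$S(D)=\sum_i x_i,\qquad m(D)=\max\{1,x_1,\dots,x_n\},$$

$$\operatorname{err}_\beta(M,D)=\inf\{a\ge0:\Pr[|M(D)-S(D)|\le a]\ge1-\beta\}.$$

The quantity to be determined is

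$$\rho^*_{\varepsilon,\delta,\beta}(n,U)=\inf_M\sup_D\frac{\varepsilon\operatorname{err}_\beta(M,D)}{m(D)},$$

where $M$ may be any $(\varepsilon,\delta)$-differentially private mechanism, efficient or not.

### 1.1 Our result

Let

$$L_U=1+\lceil\log_2U\rceil,\qquad A_{U,\beta}=1+\log\frac{L_U}{\beta},\qquad B_{\varepsilon,\delta}=1+\log\Big(1+\frac{e^\varepsilon-1}{\delta}\Big),$$

with $B_{\varepsilon,0}=+\infty$, and let $T=\min\{A_{U,\beta},B_{\varepsilon,\delta}\}$.

**Theorem 1.1** (The rate of [Anon26], with explicit constants)**.** *Let $U\ge2$ and $n\ge1$ be integers, and let $0<\varepsilon\le1$ and $0<\beta\le1/3$. Suppose that*

$$0\le\delta\le n^{-2},\qquad n\ge\frac5\varepsilon\Big(1+\log\log U+\log\frac1\beta\Big).\tag{1}$$

*Then*

$$\frac T{25}\le\rho^*_{\varepsilon,\delta,\beta}(n,U)\le16\,T.\tag{2}$$

*The $(\varepsilon,\delta)$-private mechanism* ShrinkSum *of Section 4.2 achieves the upper bound. On every database $D$, its output $\widehat S$ satisfies*

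$$0\le S(D)-\widehat S\le\frac{16\,T\,m(D)}{\varepsilon}\tag{3}$$

*with probability at least $1-\beta$. If $A_{U,\beta}\le B_{\varepsilon,\delta}$, the mechanism is $(\varepsilon,0)$-private. Otherwise (3) holds on every execution. In both cases it uses $O(n\log n+L_U)$ exact-real operations.*

Theorem 1.1 of [Anon26] has $1/200$ in place of $1/25$, unspecified constants in place of $5$ and $16$, and a polynomial time bound for the approximate-private branch. Its upper bound is witnessed by a different mechanism, BranchClipSum. We do not reanalyze that mechanism: ShrinkSum has every guarantee that the theorem asserts for it.

### 1.2 Relation to prior work

The rate is due to [Anon26], whose proof is the only earlier one we know. That proof selects a cap among the largest dyadic scales of the data. For $\delta>0$ it adapts the interior-point reduction of [BNSV15], using random pairing, the exponential mechanism on common-prefix lengths, sparse prefix selection and a noisy endpoint test. A further conversion makes the selector always succeed. None of these steps appears here, and no composition theorem is needed.

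The closest antecedent of our mechanism is the shuffle protocol of Dong, Luo, Fanti, Shi and Yi [DLF+24]. They split the domain into the same dyadic ranges, perturb each range's total, and observe that the noise scales form a geometric series. They then add the noisy totals up to the last one that passes a threshold. This gives the rate $A_{U,\beta}$, and they leave open whether $\delta>0$ permits a better one. Our pure-private branch is essentially a central version of their protocol. Our observation is that the same decomposition with bounded noise gives the rate $B_{\varepsilon,\delta}$.

The other ingredients are also known. The bounded noise and its boundary-mass calculation come from Geng, Ding, Guo and Kumar [GDGK20]. Thresholding a noisy histogram to avoid dependence on the number of bins goes back to [KKMN09, BNS16], and truncated noise serves this purpose in private partition selection [DVGM22]. Karwa and Vadhan [KV18] apply private histograms to dyadic bins to estimate a scale. Our shrinking rule is one-sided soft thresholding [Don95], and the R2T mechanism [DFY+22] likewise shifts noisy answers down to make them underestimates.

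The lower bound is a packing argument in the style of Hardt and Talwar [HT10]. Dong and Yi [DY23] used databases with a few copies of geometrically spaced values for pure privacy, and [Anon26] carried their argument over to $\delta>0$. We keep that argument and change its parameters, which makes the second packing of [Anon26] and the accompanying case analysis unnecessary.

### 1.3 Proof ideas

An interior-point algorithm has to work hard on data that are spread thinly over many scales, because no single scale can safely be revealed. For summation, such data are harmless. Discarding $\tau$ records at *every* occupied dyadic scale changes the sum by less than $4\tau m(D)$, however many scales there are. It is therefore enough to treat the scales separately, losing a little on each occupied scale and reporting zero on each empty one.

**Organization.** Section 2 sets notation and Section 3 explains the choice of parameters. Section 4 contains the complete proof, which relies on no result from the works cited above.

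## 2 Preliminaries

**Conventions.** Logarithms without a subscript are natural, and $(u)_+=\max\{u,0\}$. We abbreviate $L_U,A_{U,\beta},B_{\varepsilon,\delta}$ to $L,A,B$. As in [Anon26], running times count exact real operations and exact random draws. With $\gamma=\delta/(e^\varepsilon-1)$ and $e^{-\infty}=0$, the definitions of $A$ and $B$ read

$$\frac\beta L=e^{1-A},\qquad\frac\gamma{1+\gamma}=e^{1-B}.\tag{4}$$

**Privacy tools.** A mechanism $M$ is $(\varepsilon,\delta)$-private if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all adjacent $D,D'$ and all measurable $E$. Applying a fixed measurable function to the output preserves this property. Since $\delta=e^\varepsilon\gamma-\gamma$, the defining inequality is the case $k=1$ of

$$\Pr[M(D)\in E]+\gamma\le e^{k\varepsilon}\big(\Pr[M(D')\in E]+\gamma\big).\tag{5}$$

By iteration, (5) holds whenever $D$ and $D'$ differ in $k$ entries.

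**Dyadic buckets.** For $0\le j<L$, *bucket $j$* is the interval $(2^{j-1},2^j]$. Every nonzero record lies in exactly one bucket. Define $s(D)\in[0,\infty)^L$ by

$$s_j(D)=2^{-j}\sum_{i:\ 2^{j-1}<x_i\le2^j}x_i,\qquad\text{so that}\qquad S(D)=\sum_{j=0}^{L-1}2^js_j(D).\tag{6}$$

A record contributes to at most one coordinate, and contributes at most $1$. Hence a replacement changes at most two coordinates of $s(D)$, each by at most $1$.

## 3 Overview

**The upper bound.** We add noise of scale $2/\varepsilon$ to each $s_j(D)$ and subtract a public number $\tau$ that bounds all the noise values. For Laplace noise, a union bound over the $L$ buckets allows $\tau=2A/\varepsilon$. Alternatively, the noise can be truncated at $\tau=2B/\varepsilon$. This costs only $\delta$ in privacy, because a replacement moves only two coordinates. The two terms in the rate are these two ways of bounding the noise.

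**The lower bound.** Halving $U$ repeatedly and rounding up gives exactly $L$ well-separated values. An accurate mechanism must distinguish the all-zero database and the $L$ databases that hold $k$ copies of one such value. By (4) and (5), this forces $2/3\le e^{k\varepsilon}(e^{1-A}+e^{1-B})$. The inequality fails for $k\varepsilon\le2T/5$, even at the smallest admissible value of $T$.

## 4 Proof of the Main Theorem

Throughout, $U\ge2$, $n\ge1$, $0<\varepsilon\le1$, $0<\beta\le1/3$ and $\delta\ge0$.

### 4.1 Parameter normalization

Hypothesis (1) is needed only for the lower bound, and only through the next lemma.

**Lemma 4.1** (Consequences of the hypotheses)**.** *If (1) holds, then $A\le\varepsilon n$ and $\delta\le\varepsilon/64$.*

*Proof.* Let $H=1+\log\log U+\log(1/\beta)$, so that $H\ge1+\log(3\log2)>1.7$ and $\varepsilon n\ge5H>8$. Then $\delta\le n^{-2}\le\varepsilon^2/64\le\varepsilon/64$. Also $L\le3\log_2U\le5\log U$, which gives $A\le H+\log5\le2H\le\varepsilon n$. □

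### 4.2 One mechanism for both branches

> **ShrinkSum: Summation of shrunken bucket totals.**
>
> **Input:** A database $D\in\{0,\dots,U\}^n$ and public parameters $U,\varepsilon,\delta,\beta$.
>
> **Output:** A real number $\widehat S$.
>
> **Guarantee:** $(\varepsilon,\delta)$-privacy, and (3) with probability at least $1-\beta$.
>
> 1. Let $\tau=2T/\varepsilon$. Let $R=\infty$ if $A\le B$ (the *pure-private branch*), and $R=\tau$ otherwise (the *approximate-private branch*).
> 2. Draw independent $Z_0,\dots,Z_{L-1}$ with density proportional to $e^{-\varepsilon|z|/2}$ on $\{z\in\mathbb R:|z|\le R\}$.
> 3. Return
> $$\widehat S=\sum_{j=0}^{L-1}2^j\big(s_j(D)+Z_j-\tau\big)_+.$$

**Lemma 4.2** (Privacy)**.** ShrinkSum *is $(\varepsilon,0)$-private on the pure-private branch and $(\varepsilon,\delta)$-private on the approximate-private branch.*

*Proof.* The output is a fixed function of $s(D)+Z$, so it suffices to treat this vector. Let $s=s(D)$ and $s'=s(D')$ for adjacent $D,D'$. The density of $s+Z$ is $c\,e^{-\varepsilon\|y-s\|_1/2}$ when $\|y-s\|_\infty\le R$ and zero elsewhere, with $c$ independent of $s$. Since $\|s-s'\|_1\le2$, this is at most $e^\varepsilon$ times the density of $s'+Z$ at every point of $Q'=\{y:\|y-s'\|_\infty\le R\}$. Hence, for every measurable $E$,

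$$\Pr[s+Z\in E]\le e^\varepsilon\Pr[s'+Z\in E]+\Pr[s+Z\notin Q'].$$

The last term is zero when $R=\infty$.

On the other branch, $R=2B/\varepsilon\ge1$. The vector $s+Z$ can leave $Q'$ only in one of the at most two coordinates with $s_j\ne s'_j$. This requires $Z_j>R-1$ if $s_j>s'_j$, and $Z_j<1-R$ if $s_j<s'_j$. By symmetry of the noise,

$$\Pr[s+Z\notin Q']\le2\Pr[Z_0>R-1]=\frac{e^{-\varepsilon(R-1)/2}-e^{-\varepsilon R/2}}{1-e^{-\varepsilon R/2}}=\frac{e^{\varepsilon/2}-1}{e^B-1}\le\delta,$$

because $e^B-1\ge(e^\varepsilon-1)/\delta$. □

**Lemma 4.3** (Accuracy)**.** *For every $D$, the bound (3) holds with probability at least $1-\beta$ on the pure-private branch, and always on the approximate-private branch.*

*Proof.* Consider the event that $|Z_j|\le\tau$ for all $j$. It always occurs on the approximate-private branch. On the pure-private branch it fails with probability at most $Le^{-\varepsilon\tau/2}=Le^{-A}<\beta$.

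On this event $-2\tau\le Z_j-\tau\le0$. Writing $s_j=s_j(D)\ge0$, we obtain

$$0\le s_j-(s_j+Z_j-\tau)_+\le\min\{s_j,2\tau\}.$$

Thus empty buckets contribute no error. A nonempty bucket has $2^j<2m(D)$, so (6) gives

$$0\le S(D)-\widehat S\le2\tau\sum_{j\ge0:\ 2^j<2m(D)}2^j\le8\tau\,m(D)=\frac{16\,T\,m(D)}\varepsilon.\qquad\square$$

### 4.3 The matching lower bound

**Lemma 4.4** (A single packing)**.** *If $\delta\le\varepsilon/64$, then $\rho^*_{\varepsilon,\delta,\beta}(n,U)\ge\min\{T,\varepsilon n\}/25$.*

*Proof.* We have $A\ge1+\log6>11/4$ and $B\ge1+\log65>5$. In particular $2T/(5\varepsilon)\ge1$. Let $k=\min\{n,\lfloor2T/(5\varepsilon)\rfloor\}$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$,

$$\tfrac15\min\{T,\varepsilon n\}\le k\varepsilon\le\tfrac25T.$$

It therefore suffices to prove $\rho^*\ge k\varepsilon/5$. If this fails, some $(\varepsilon,\delta)$-private $M$ satisfies

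$$\Pr\big[|M(D)-S(D)|<k\,m(D)/5\big]\ge1-\beta\qquad\text{for every }D.\tag{7}$$

Let $v_j=\lceil U/2^j\rceil\in\{1,\dots,U\}$ for $0\le j<L$. For $j\le L-2$ we have $v_j\ge2$, and so $v_{j+1}=\lceil v_j/2\rceil\le\frac23v_j$. Consequently the $L$ open intervals

$$J_j=\big(\tfrac45kv_j,\ \tfrac65kv_j\big)$$

are disjoint from one another and from $(-k/5,k/5)$.

Apply (7) to the all-zero database $D'$. The intervals $J_j$ have total probability at most $\beta$, so $\Pr[M(D')\in J_j]\le\beta/L$ for some $j$. Let $D$ consist of $k$ copies of this $v_j$ and $n-k$ zeros. By (7), $\Pr[M(D)\in J_j]\ge2/3$. Now (5) yields

$$\tfrac23+\gamma\le e^{k\varepsilon}(\beta/L+\gamma).$$

Divide by $1+\gamma$, and use (4) and $k\varepsilon\le\frac25\min\{A,B\}$:

$$\tfrac23\le e^{k\varepsilon}\big(e^{1-A}+e^{1-B}\big)\le e^{1-3A/5}+e^{1-3B/5}\le e^{-13/20}+e^{-2}<0.66.$$

This is a contradiction. □

### 4.4 Running time and conclusion

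Sorting the records and merging them with the list $1,2,\dots,2^{L-1}$ computes $s(D)$ in $O(n\log n+L)$ operations. Each $Z_j$ can be drawn in $O(1)$ operations, as a fair random sign times

$$-\frac2\varepsilon\log\big(1-(1-e^{-\varepsilon R/2})V\big),\qquad V\text{ uniform on }(0,1).$$

The final sum takes $O(L)$ operations. Together with Lemmas 4.2 and 4.3, this proves all the claims about ShrinkSum, and hence the upper bound in (2).

Under (1), Lemma 4.1 gives $\delta\le\varepsilon/64$ and $T\le A\le\varepsilon n$. Lemma 4.4 then gives the lower bound in (2), and Theorem 1.1 is proved. □

**Remark 4.5** (Small databases)**.** The mechanism that always outputs $0$ shows that $\rho^*\le\varepsilon n$. Lemmas 4.2–4.4 therefore determine the rate with no sample-size hypothesis. For every $n\ge1$ and $0\le\delta\le\varepsilon/64$,

$$\tfrac1{25}\min\{A,B,\varepsilon n\}\le\rho^*_{\varepsilon,\delta,\beta}(n,U)\le16\min\{A,B,\varepsilon n\}.$$
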